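# On Near-Minimax Observers: a Necessary and Sufficient Condition on the Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtering problem is considered for a linear time-varying system with $n$ states. The distribution of the disturbances belongs to an arbitrary given class, with any dependence in time. We characterize the classes for which every system has an observer of order $n$ whose guaranteed root-mean-square error is within a uniform factor of the minimax linear error, at all times and for all quadratic criteria. The condition is that switching the disturbance off be a bounded operation. If $\kappa_n$ is the norm of this operation, the worst-case factor lies between $\kappa_n-1$ and $1+36n^2\kappa_n$. For stationary noise with a nonsingular spectral density, the condition becomes the Muckenhoupt condition $A_2$. A factor of order $n^{3/2}$ can be unavoidable even when $\kappa_n=1$. The gains are obtained off line from the whole model by a fixed-point argument, and knowledge of the future system matrices cannot in general be dispensed with.

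## 1 Introduction

Pankov, Platonov and Siemenikhin [1] reduce minimax estimation in a general uncertain-stochastic model to the search for a least favourable matrix of second moments. Filtering is among their intended applications. There, however, the least favourable matrix depends on the current time and on the estimated functional. The minimax estimate must in general be recomputed from the whole record. It is natural to ask when a recursive filter of the Kalman structure does almost as well.

Answers are known for particular kinds of uncertainty:

- for white noise with uncertain covariances and a fixed criterion, a suitably tuned Kalman filter is minimax [2];
- for disturbances of bounded energy, $H_\infty$ filters have the order of the system [3];
- for disturbances of bounded amplitude, one has optimal filters without a restriction on the order [4] and observers optimizing an ellipsoidal bound [5]. In the time-invariant case, the Boyd–Doyle inequality [6] compares the peak and energy criteria.

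The closest work in its aim is that of Matasov [7], who bounds the *level of nonoptimality* of simplified estimators by duality. These bounds are computed for a given system and a given terminal functional.

We determine exactly which classes of disturbances admit an *a priori* bound on this level, valid for all systems, times and functionals. The bound involves only the state dimension and one constant of the class. Stability, observability and nonsingularity are not required. The uncertainty may couple all instants of time, and the noise need not have a finite-dimensional model.

The proof follows the dual approach, with weights on times and functionals as the dual variables. For given weights, a recursive least squares procedure compresses nonrecursive estimates into one observer. Its average error is bounded by a time-varying version of the Boyd–Doyle inequality. Least favourable weights then make the bound uniform.

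## 2 Model description

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $|\cdot|_1$ for the $\ell_1$-norm, $A^*$ for the transpose, and $\mathrm{col}[\cdot]$ for a stacked column.

Consider the system

$$x_t=A_tx_{t-1}+B_t\theta_t,\qquad y_t=C_tx_{t-1}+D_t\theta_t,\qquad t=1,2,\dots, \tag{1}$$

where $x_t\in\mathbf R^n$ and $x_0=0$. The matrices are known. The observations $y_t$ and the disturbances $\theta_t$ have arbitrary finite dimensions. An uncertain initial state is included in $\theta_1$.

The distribution of the sequence $\theta$ belongs to a nonempty class $\mathcal P$ of distributions with finite second moments. Degenerate distributions are allowed, and the moments need not be bounded over $\mathcal P$. Thus unknown nonrandom parameters, bounded or not, are covered.

A *form* is a finite sum $u=\sum_tG_t\theta_t$ with nonrandom matrices $G_t$. Put

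$$\|u\|=\sup_{\mathbf P\in\mathcal P}\big(\mathbf E_{\mathbf P}|u|^2\big)^{1/2}\in[0,\infty],\qquad \rho_su=\sum_{t\le s}G_t\theta_t .$$

The form $\rho_su$ is the value of $u$ when the disturbance is switched off after time $s$.

**Definition 1** *The stopping constant $\kappa_n$ of $\mathcal P$ is the least $\kappa\ge1$ such that $\|\rho_su\|\le\kappa\|u\|$ for all $s$ and all $\mathbf R^n$-valued forms with $\|u\|<\infty$. If there is no such number, $\kappa_n=\infty$.*

Considering the components separately gives $\kappa_1\le\kappa_n\le\sqrt n\,\kappa_1$.

## 3 Problem statement

Let $y^t=\mathrm{col}[y_1,\dots,y_t]$. For $H\in\mathbf R^{n\times n}$, the minimax linear error in estimating $Hx_t$ is

$$J_t(H)=\inf_F\|Hx_t-Fy^t\| .$$

A scalar functional $px_t$ is included by adding zero rows to $p$. If $\mathcal P$ is invariant under $\theta\to-\theta$, affine estimates give the same value.

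An *observer* is a filter of the form

$$\hat x_t=A_t\hat x_{t-1}+L_t(y_t-C_t\hat x_{t-1}),\qquad \hat x_0=0, \tag{2}$$

with nonrandom gains $L_t$.

**Definition 2** *The level of an observer is the least $\gamma\ge1$ such that*

$$\|H(x_t-\hat x_t)\|\le\gamma J_t(H)$$

*for all $t$ and $H$ with $J_t(H)<\infty$. It is infinite if there is no such number. The level on the horizon $T$ is defined in the same way with $t\le T$.*

One observer therefore competes with estimates optimized separately for each $t$ and $H$. Let $\Gamma_n(\mathcal P)$ be the supremum, over all systems (1) with $n$ states, of the infimum of the level over the gains. The problem is to decide when $\Gamma_n(\mathcal P)$ is finite and to estimate it.

## 4 Main results

### 4.1 Existence of near-minimax observers

**Theorem 1** *Let $\kappa_n<\infty$. Then for every system (1):*

1) *there is an observer of level at most $1+36n^2\kappa_n$;*

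2) *for every $T$, there is an observer whose level on the horizon $T$ is at most $1+n(2+\lceil\log_2T\rceil)^2\kappa_n$.*

The proof is given in Sections 5 and 6. The assumption cannot be weakened, and the linear dependence on $\kappa_n$ is exact.

**Theorem 2** *For every class $\mathcal P$ and every $n$,*

$$\kappa_n-1\le\Gamma_n(\mathcal P)\le1+36n^2\kappa_n .$$

*In particular, $\Gamma_n(\mathcal P)<\infty$ if and only if $\kappa_1<\infty$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $u=\sum_{t\le T}G_t\theta_t$ be an $\mathbf R^n$-valued form of finite norm, and let $1\le s<T$. Consider the system

$$x_t=x_{t-1}+G_t\theta_t,\quad y_t=0\quad(t\ne s),\qquad x_s=0,\quad y_s=x_{s-1}+G_s\theta_s .$$

Then $y_s=\rho_su$ and $x_T=u-\rho_su$. Hence $J_s(I)=0$ and $J_T(I)\le\|x_T+y_s\|=\|u\|$.

An observer of finite level $\gamma$ must have $\hat x_s=0$ almost surely, and so $\hat x_T=0$. Therefore $\|u-\rho_su\|\le\gamma\|u\|$, which gives $\|\rho_su\|\le(1+\gamma)\|u\|$. ∎

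The necessity concerns observers (2). It does not exclude filters that use extra states to model the noise.

### 4.2 Particular classes of disturbances

We have $\kappa_n=1$ if, for every $s$, the class $\mathcal P$ is preserved when $\theta_{s+1},\theta_{s+2},\dots$ are replaced by zeros. The same is true if it is preserved when their signs are reversed, because $\rho_su$ is then the average of two forms of norm $\|u\|$. Examples are:

- nonrandom disturbances with bounds on the amplitude, the energy, the total impulse or the partial sums;
- all white noises whose sequence of covariances belongs to a given set, such as the constant unknown covariance in the example of [1];
- all centered noises satisfying given bounds $|\mathbf{cov}(\theta_s,\theta_t)|\le r_{st}$.

Suppose that the disturbance is the sum of a nonrandom part and a centered part, chosen separately from two classes. Then the squared norms add, so the stopping constant does not exceed the larger of the two constants.

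**Corollary 1** *Let $\mathcal P$ consist of one centered stationary distribution whose matrix spectral density $f$ is positive definite almost everywhere. Then $\Gamma_n(\mathcal P)<\infty$ if and only if*

$$\sup_\Delta\big|\langle f\rangle_\Delta^{1/2}\langle f^{-1}\rangle_\Delta^{1/2}\big|<\infty, \tag{3}$$

*where $\langle\cdot\rangle_\Delta$ is the average over an arc $\Delta$ of the unit circle.*

*Proof.* By stationarity, $\kappa_n$ is the norm of the Riesz projection in $L_2(f)$. This norm is finite exactly under (3), by [8] in the scalar case and [9] in the matrix case. ∎

For example, (3) holds when the components of $\theta$ are independent fractional Gaussian noises with Hurst indices in $(0,1)$. Although such noise may have long memory, an observer without any noise states is uniformly near-optimal.

**Corollary 2** *Let the distributions in $\mathcal P$ be centered. Suppose that, for each $t$, the covariances of $\mathrm{col}[\theta_1,\dots,\theta_t]$ form a convex compact set, and that each is realized by a Gaussian member of $\mathcal P$. Then Theorems 1 and 2 remain valid when $J_t(H)$ is defined over all Borel estimates.*

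*Proof.* We argue as for Theorem 5 of [1]. By the minimax theorem, $J_t(H)$ equals the least linear error under some admissible covariance. Under the corresponding Gaussian distribution, no Borel estimate has a smaller error. ∎

### 4.3 Limits of recursive filtering

**Theorem 3** *The following statements hold for suitable classes with $\kappa_n=1$.*

1) *For every $n$, there is a system on which every observer has level at least $n$ on the horizon $T=n$.*

2) *For every $n\ge2$, there is a system on which every observer has level at least $n^{3/2}/12$.*

3) *Let $n=2$ and $T=2K$. Any rule that chooses $L_t$ from $\mathcal P$, $T$ and the system matrices up to time $t$ has level at least $K^{1/4}/4$ on the horizon $T$ for some system.*

These systems are constructed in Section 7. For classes with $\kappa_n=1$ and horizons $T\ge n$ polynomial in $n$, the worst level is thus of order $n$, up to a factor $\log^2n$. On unrestricted horizons it lies between the orders $n^{3/2}$ and $n^2$. We do not determine the exact exponent.

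## 5 Algorithm for given dual variables

Throughout Sections 5 and 6, $\kappa=\kappa_n<\infty$.

### 5.1 Observers as chains of subspaces

We identify forms whose difference has zero norm. The operators $\rho_s$ respect this identification and preserve finiteness of the norm.

Let $\mathcal Y_t$ be the span of the components of $y^t$, and let $\mathcal T_t$ be the span of $\mathcal Y_t$ and the components of $x_t$. Put $\mathcal T_0=\mathcal Y_0=\{0\}$. By (1),

$$\rho_{t-1}x_t=A_tx_{t-1},\qquad \rho_{t-1}y_t=C_tx_{t-1},$$

so $\rho_{t-1}\mathcal T_t\subset\mathcal T_{t-1}$. Denote by $\mathcal T_t^\circ$ and $\mathcal Y_t^\circ$ the subspaces of elements of finite norm. They are finite-dimensional normed spaces, and $n_t=\dim(\mathcal T_t^\circ/\mathcal Y_t^\circ)\le n$.

A *chain* is a sequence of subspaces $\mathcal S_t$ such that

$$\mathcal T_t^\circ=\mathcal S_t\oplus\mathcal Y_t^\circ,\qquad\rho_{t-1}\mathcal S_t\subset\mathcal S_{t-1}.$$

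Let $\Pi_t$ be the projection onto $\mathcal S_t$ along $\mathcal Y_t^\circ$. Operators act on vector forms componentwise.

**Lemma 1** *For every chain there is an observer such that $H(x_t-\hat x_t)=\Pi_tu$ whenever $u=Hx_t-Fy^t$ has finite norm.*

*Proof.* We first extend $\mathcal S_t$, by induction, to a complement $\bar{\mathcal S}_t$ of $\mathcal Y_t$ in $\mathcal T_t$ with $\rho_{t-1}\bar{\mathcal S}_t\subset\bar{\mathcal S}_{t-1}$. Complete a basis of $\mathcal S_t\oplus\mathcal Y_t$ to a basis of $\mathcal T_t$. From each added element $g$, subtract the $\mathcal Y_{t-1}$-component of $\rho_{t-1}g\in\bar{\mathcal S}_{t-1}\oplus\mathcal Y_{t-1}$. The corrected elements together with $\mathcal S_t$ span the required space.

Now decompose $x_t=e_t+\hat x_t$, with components in $\bar{\mathcal S}_t$ and $\mathcal Y_t$ respectively. Write $\hat x_t=L_ty_t+r$, where $r$ has components in $\mathcal Y_{t-1}$. The components of

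$$\rho_{t-1}e_t=(A_t-L_tC_t)x_{t-1}-r$$

belong to $\bar{\mathcal S}_{t-1}$. Hence $r=(A_t-L_tC_t)\hat x_{t-1}$, which is (2). Finally, both $He_t$ and $\Pi_tu$ are the $\bar{\mathcal S}_t$-component of $u$. ∎

It is therefore enough to construct a chain with $\|\Pi_tu\|\le\gamma\|u\|$ for all $u\in(\mathcal T_t^\circ)^n$.

### 5.2 Least squares compression

Fix $T$ and a finite family of *targets* $u_j\in(\mathcal T_{t_j}^\circ)^n$, $j=1,\dots,M$, with $1\le t_j\le T$ and $\|u_j\|\le1$. Assume that, for each $t\le T$, the components of the targets with $t_j=t$ span $\mathcal T_t^\circ$ modulo $\mathcal Y_t^\circ$. Fix linear surjections $\pi_t:\mathcal T_t^\circ\to\mathbf R^{1\times n_t}$ with kernels $\mathcal Y_t^\circ$.

Given weights $\lambda_j>0$ with $\sum_j\lambda_j=1$, put $a_t=\mathrm{col}[\sqrt{\lambda_j}\,u_j:t_j=t]$ and proceed as follows.

1) Let $z_{T+1}$ be empty. For $t=T,\dots,1$, compute
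$$w_t=\mathrm{col}[a_t,\rho_tz_{t+1}],\qquad X_t=\pi_tw_t,\qquad Q_t=X_t(X_t^*X_t)^{-1/2},$$
$$z_t=Q_t^*w_t,\qquad v_t=(I-Q_tQ_t^*)w_t .$$

2) Put $d_1=0$. For $t=1,\dots,T$, compute
$$\mathrm{col}[b_t,d_{t+1}]=v_t+Q_td_t,$$
where the partition is that of $w_t$.

3) Let $\mathcal S_t$ be the span of the components of $z_t-d_t$.

The matrix $X_t$ has full column rank by the spanning assumption. Thus every step is well defined and continuous in $\lambda$. If $n_t=0$, then $Q_t$, $z_t$ and $d_t$ are empty. Orthogonal recursions of this kind are standard in time-varying system theory [10]. Here they act on stopped estimation errors.

**Lemma 2** *The spaces $\mathcal S_t$, $t\le T$, form a chain, and $\Pi_ta_t=a_t-b_t$.*

*Proof.* We have $\pi_tv_t=0$. By induction, the components of $b_t$ and $d_{t+1}$ lie in $\mathcal Y_t^\circ$. The matrix $\pi_t(z_t-d_t)=(X_t^*X_t)^{1/2}$ is invertible, so $\mathcal S_t$ is a complement of $\mathcal Y_t^\circ$.

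Since $w_t=v_t+Q_tz_t$ and $\rho_td_{t+1}=d_{t+1}$,

$$\mathrm{col}\big[a_t-b_t,\ \rho_t(z_{t+1}-d_{t+1})\big]=Q_t(z_t-d_t).$$

The lower block gives $\rho_t\mathcal S_{t+1}\subset\mathcal S_t$. The upper block gives the formula for $\Pi_ta_t$. ∎

## 6 Accuracy of the algorithm and least favourable weights

### 6.1 A matrix inequality

For time-invariant systems, the $\ell_1$-norm of an impulse response is bounded by pairing its Hankel operator with a contraction [6, 11]. The next lemma extends this idea by averaging over the point that separates the past from the future.

**Lemma 3** *Let the block rows and block columns of a finite matrix $(G_{ij})$ carry labels $s_i,t_j\in\{1,\dots,T\}$. Suppose that every submatrix $G^k=(G_{ij})_{s_i\le k<t_j}$ has norm at most $1$ and rank at most $n$. Put $N'_{ij}=|G_{ij}|$ if $s_i<t_j$, and $N'_{ij}=0$ otherwise. Then*

$$|N'|\le\min\{4n,\ \sqrt n\,\lceil\log_2T\rceil\}.$$

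*Proof.* For the first bound it suffices to estimate $f^*N'g$ for unit vectors $f,g$ with positive entries. Partition $[0,2]$ into intervals $\Delta_i$ of length $f_i^2$ and $\Delta'_j$ of length $g_j^2$. Order them by their labels, putting columns before rows when the labels are equal. Then $\Delta_i$ is to the left of $\Delta'_j$ exactly when $s_i<t_j$.

For $\tau\in[0,2]$, put

$$m_{ij}(\tau)=\mathrm{mes}\{x\in\Delta_i:\ x<\tau,\ 2\tau-x\in\Delta'_j\}.$$

A nonzero row of this matrix corresponds to an interval with points to the left of $\tau$. A nonzero column corresponds to an interval with points to the right of $\tau$. Every such row has a smaller label than every such column. Hence the support of $m(\tau)$ lies within the index set of a single $G^k$. Moreover,

$$\sum_jm_{ij}\le f_i^2,\qquad\sum_im_{ij}\le g_j^2 . \tag{4}$$

Choose matrices $K_{ij}$ with $|K_{ij}|\le1$ and $\mathrm{tr}\{K_{ij}^*G_{ij}\}=|G_{ij}|$. For block vectors $a,c$, the Cauchy–Schwarz inequality and (4) give

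$$\sum_{i,j}\frac{m_{ij}}{f_ig_j}|a_i||c_j|\le|a||c| .$$

Thus the block matrix $\big(m_{ij}K_{ij}/(f_ig_j)\big)$ is a contraction. Pairing it with $G^k$, whose nuclear norm is at most $n$, we obtain

$$\sum_{i,j}\frac{m_{ij}(\tau)}{f_ig_j}|G_{ij}|\le n .$$

The integral of $m_{ij}$ over $[0,2]$ is $f_i^2g_j^2/2$ if $s_i<t_j$, and zero otherwise. Integration yields $\frac12f^*N'g\le2n$.

For the second bound, classify the pairs $s<t$ by the highest binary digit in which $s-1$ and $t-1$ differ. There are at most $\lceil\log_2T\rceil$ classes. Each class consists of rectangles with disjoint rows and disjoint columns. Every rectangle lies within some $G^k$, so its matrix of block norms has Frobenius norm at most $\sqrt n$. Each class therefore contributes at most $\sqrt n$ to $|N'|$. ∎

### 6.2 The weighted error

Put

$$\beta=1+\sqrt n+\min\{4n,\sqrt n\,\lceil\log_2T\rceil\}.$$

**Lemma 4** *For all weights, the chain of Section 5.2 satisfies*

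$$\Big(\sum_j\lambda_j\|\Pi_{t_j}u_j\|^2\Big)^{1/2}\le1+\kappa\beta^2 .$$

*Proof.* The matrix $\Theta_t=\mathrm{col}[I-Q_tQ_t^*,\,Q_t^*]$ is an isometry. Consider the numerical recursion

$$\mathrm{col}[\nu_t,\zeta_t]=\Theta_t\,\mathrm{col}[\alpha_t,\zeta_{t+1}],\qquad t=T,\dots,1,$$

with $\zeta_{T+1}$ empty. Write its input-output map as $\nu_s=\sum_{t\ge s}U^{st}\alpha_t$. Summing the identities

$$|\nu_t|^2+|\zeta_t|^2=|\alpha_t|^2+|\zeta_{t+1}|^2$$

shows that $|U|\le1$. The submatrix with $s\le k<t$ factors through $\zeta_{k+1}$, so its rank is at most $n$.

Step 1 is this recursion with stopping inserted. Step 2 is the adjoint recursion, since $v_t+Q_td_t=\Theta_t^*\mathrm{col}[v_t,d_t]$ and $d_1=0$. Using $\rho_s\rho_t=\rho_s$ for $s\le t$, we get

$$v_s=\sum_{t\ge s}U^{st}\rho_sa_t,\qquad b_t=\sum_{s\le t}(U^{st})^*v_s . \tag{5}$$

Split the columns of $U$ into blocks corresponding to the targets, with labels $t_j$. Split the rows belonging to $v_s$ as in $w_s$: one block for each target at time $s$, and one for $\rho_sz_{s+1}$. Give these row blocks the label $s$. Let $N$ be the matrix of the norms of the resulting blocks.

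Lemma 3 applies to the part of $N$ with unequal labels. At equal labels $t$, the blocks come from $I-Q_tQ_t^*$. The Frobenius norm of $Q_tQ_t^*$ is at most $\sqrt n$, so this part of $N$ has norm at most $1+\sqrt n$. Hence $|N|\le\beta$.

Let $\ell$ be the unit vector with entries $\sqrt{\lambda_j}$. Since $\|\rho_su_j\|\le\kappa$, formula (5) gives, for the individual blocks,

$$\|v^{(i)}\|\le\kappa(N\ell)_i,\qquad\|b^{(j)}\|\le\kappa(N^*N\ell)_j .$$

By Lemma 2,

$$\sqrt{\lambda_j}\,\|\Pi_{t_j}u_j\|\le\ell_j+\kappa(N^*N\ell)_j .$$

Taking the Euclidean norm over $j$ completes the proof. ∎

### 6.3 Proof of Theorem 1

Let $\gamma$ be the bound in the assertion being proved. Since $\beta\le6n$ and $\beta\le\sqrt n(2+\lceil\log_2T\rceil)$, we have $1+\kappa\beta^2\le\gamma$.

The vector $r(\lambda)$ with entries $\|\Pi_{t_j}u_j\|^2$ is continuous on

$$\Lambda_\varepsilon=\Big\{\lambda:\ \lambda_j\ge\varepsilon,\ \sum_j\lambda_j=1\Big\},\qquad0<\varepsilon<1/M .$$

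We use the standard argument for variational inequalities [12]. By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_{\Lambda_\varepsilon}(\lambda+r(\lambda))$ has a fixed point $\bar\lambda$. The defining property of the Euclidean projection and Lemma 4 give

$$\lambda^*r(\bar\lambda)\le\bar\lambda^*r(\bar\lambda)\le\gamma^2\qquad\text{for all }\lambda\in\Lambda_\varepsilon .$$

Thus $\bar\lambda$ is least favourable for the observer that it generates. Substituting the vertices of $\Lambda_\varepsilon$, we find

$$r_j(\bar\lambda)\le\frac{\gamma^2}{1-M\varepsilon}\qquad\text{for every }j. \tag{6}$$

It remains to pass to all targets. For each $t$, choose a dense sequence in the unit ball of $(\mathcal T_t^\circ)^n$ such that the components of its first term span $\mathcal T_t^\circ$ modulo $\mathcal Y_t^\circ$. For $k\ge2$, use the first $k$ terms at each time $t\le T$ as targets, and take $\varepsilon=1/(kM)$. Here $T=k$ for assertion 1, while $T$ is fixed for assertion 2.

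For fixed $t$, the resulting projections $\Pi_t^{(k)}$ vanish on $\mathcal Y_t^\circ$ and, by (6), are bounded on the first target. They therefore form a bounded sequence. A diagonal subsequence converges for every relevant $t$. The limits satisfy

$$\Pi_t\mathcal Y_t^\circ=0,\qquad(I-\Pi_t)\mathcal T_t^\circ\subset\mathcal Y_t^\circ,\qquad(I-\Pi_{t-1})\rho_{t-1}\Pi_t=0,$$

so their ranges form a chain. By (6) and density, $\|\Pi_tu\|\le\gamma\|u\|$ on $(\mathcal T_t^\circ)^n$. Lemma 1 and the infimum over $F$ finish the proof. ∎

The construction is explicit for given targets and weights. We make no claim about the complexity of finding $\bar\lambda$.

## 7 Examples

### 7.1 Sensors with bounded drift

Let $O_t$ be known matrices with $n$ columns, whose rows correspond to sensors. Let every $x_t$, $t\ge1$, be an arbitrary unknown vector, and let

$$y_t=O_tx_t-O_{t-1}x_{t-1}+\eta_t .$$

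Here $\eta_t$ is nonrandom, and all entries of all partial sums $\eta_1+\dots+\eta_t$ lie in $[-1,1]$. This is model (1) with $A_t=0$ and $\theta_t=\mathrm{col}[x_t,\eta_t]$. The class is preserved by stopping, so $\kappa_n=1$.

Summing the readings of one sensor gives $J_t(p)\le1$ for every row $p$ of $O_t$. The same bound holds for convex combinations of the rows.

An observer has the form $\hat x_t=L_t(y_t+O_{t-1}\hat x_{t-1})$. Hence $p\hat x_t=\sum_{s\le t}\alpha_sy_s$, where $\alpha_t=pL_t$ and $\alpha_s=\alpha_{s+1}O_sL_s$. Since the states are arbitrary, a finite error requires

$$\alpha_tO_t=p,\qquad\alpha_sO_s=\alpha_{s+1}O_s\quad(s<t). \tag{7}$$

It follows that

$$\alpha_s=\alpha_sO_sL_s\qquad(s\le t). \tag{8}$$

Summation by parts then gives

$$\|p(x_t-\hat x_t)\|=|\alpha_t|_1+\sum_{s<t}|\alpha_s-\alpha_{s+1}|_1 . \tag{9}$$

*Proof of Theorem 3, assertion 1.* Index the sensors by $\epsilon\in\{\pm1\}^n$. Define columns $o_k(\epsilon)=\epsilon_k$, and put $O_t=(o_1,\dots,o_t,0,\dots,0)$. Every $p\in\{\pm1\}^n$ has $J_n(p)\le1$.

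For an observer of finite level, (7) and (8) show that $\alpha_k=(p_1,\dots,p_k,0,\dots,0)L_k$ and $\alpha_ko_k=p_k$. We may therefore choose the signs $p_k$ successively so that $|(\alpha_k-\alpha_{k-1})o_k|\ge1$ for $k=2,\dots,n$. Also $|\alpha_n|_1\ge1$. By (9), the error is at least $n$. ∎

### 7.2 A hierarchy of time scales

In the next example, long time intervals force the observer to keep certain coefficients almost constant. Those coefficients then cause large errors on a short interval.

*Proof of Theorem 3, assertion 2.* Let $m$ be the largest power of two with $2m\le n$, and let $W$ be a Hadamard matrix of order $m$. Fix an integer $R\ge2$. For a word $l\in\{1,\dots,R\}^m$ and $1\le b\le m+1$, let $V_b(l)$ be the set of words that share the first $b-1$ letters with $l$. Thus $V_{m+1}(l)=\{l\}$.

The sensors are the pairs $(l',\epsilon)$, where $l'$ is a word and $\epsilon\in\{\pm1\}^m$. For $1\le b,k\le m$, define the columns

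$$o_b^l(l',\epsilon)=\epsilon_b\mathbf 1\{l'\in V_b(l)\},\qquad c_b^l(l',\epsilon)=\epsilon_b\mathbf 1\{l'\in V_b(l)\setminus V_{b+1}(l)\},$$

$$g_k^l=\sum_bc_b^lW_{bk}.$$

The supports of $c_1^l,\dots,c_m^l$ are disjoint. Hence the entries of $g_k^l$ lie in $[-1,1]$. They vanish at the sensors $(l,\epsilon)$.

The instants of time are the pairs $(l,k)$, $0\le k\le m$, in lexicographic order. Put

$$O_{(l,k)}=(o_1^l,\dots,o_m^l,\ g_1^l,\dots,g_k^l,\ 0,\dots,0).$$

The row of the sensor $(l,\epsilon)$ is $(\epsilon,0)$. So $J_t((p,0))\le1$ at all times, for all $p\in[-1,1]^m$.

Suppose that, for every $R$, this system has an observer of level at most a fixed number $\gamma$. We shall prove that $\gamma\ge m^{3/2}/\sqrt2$. As $m>n/4$, this exceeds $n^{3/2}/12$, and the assertion follows for some $R$.

*Almost constant coefficients.* Fix $b\le m$ and a set $V=V_b(l)$. The times $(l',k)$ with $l'\in V$ form an interval on which the columns $o_1,\dots,o_b$ do not change. Let $\alpha_s^V$ be the coefficients of the observer's estimate of the $b$-th state coordinate at the end of this interval. By (7), throughout the interval,

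$$\alpha_s^Vo_a=\delta_{ab}\qquad(a\le b). \tag{10}$$

By (9), the total $\ell_1$-variation of $\alpha^V$ is at most $\gamma$. The sum over all sensors $j$ of $\max_s|\alpha_s^V(j)|$ is also at most $\gamma$.

Choose $l$ uniformly at random. Conditionally on $V_b(l)=V$, each of the following quantities has expectation at most $\gamma/R$:

- the variation of $\alpha^V$ over the times $(l,0),\dots,(l,m)$;
- the sum of $\max_s|\alpha_s^V(j)|$ over the sensors $j=(l',\epsilon)$ with $l'\in V_{b+1}(l)$.

There is thus a word $l$ for which all these $2m$ quantities are at most $2m\gamma/R$. Fix it and omit the superscript $l$.

Let $Z_k$ be the matrix with rows $\alpha_{(l,k)}^{V_b(l)}$, $b=1,\dots,m$, and put

$$P_k=Z_k(o_1,\dots,o_m),\qquad Y_k=Z_k(g_1,\dots,g_m).$$

Let $R\to\infty$. For $a>b$, both $o_a$ and $c_a$ are supported on the sensors with $l'\in V_{b+1}(l)$. So is $o_b-c_b$. Together with (10), this shows that $P_k\to I$. It also shows that, along a subsequence, the bounded matrices $Z_0(c_1,\dots,c_m)$ converge to a triangular matrix $\Xi$ with unit diagonal. Since the variations tend to zero,

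$$Y_k\to Y=\Xi W\quad\text{for every }k,\qquad|\det Y|=m^{m/2}.$$

*The error on the short interval.* Consider the estimate of the first $m$ state coordinates at time $(l,m)$. Let $F_k$ be its coefficient matrix at time $(l,k)$. Descending induction in (7) gives $F_kO_{(l,k)}=(I,0)$. In particular, $F_{k+1}g_{k+1}=0$ for $k<m$.

By (8),

$$Z_k-P_kF_k=(Z_k-P_kF_k)O_{(l,k)}L_{(l,k)} .$$

The only possibly nonzero columns of $(Z_k-P_kF_k)O_{(l,k)}$ are the first $k$ columns of $Y_k$. Multiply the identity by $g_{k+1}$. We see that $P_kF_kg_{k+1}$ differs from column $k+1$ of $Y_k$ by a combination of the preceding columns. Consequently,

$$\liminf|F_kg_{k+1}|\ge h_{k+1},$$

where $h_k$ is the distance from column $k$ of $Y$ to the span of the preceding columns. Note that $\prod_kh_k=|\det Y|$.

For every row $\epsilon\in\{\pm1\}^m$, formula (9) gives

$$\gamma\ge\sum_{k=0}^{m-1}|\epsilon(F_k-F_{k+1})|_1\ge\sum_{k=0}^{m-1}|\epsilon F_kg_{k+1}| .$$

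Average over $\epsilon$, use the Khinchin inequality $\mathbf E|\epsilon a|\ge|a|/\sqrt2$ [13], and pass to the limit. By the inequality of arithmetic and geometric means,

$$\gamma\ge\frac1{\sqrt2}\sum_{k=1}^mh_k\ge\frac m{\sqrt2}|\det Y|^{1/m}=\frac{m^{3/2}}{\sqrt2}.\qquad∎$$

### 7.3 Gains chosen without the future matrices

*Proof of Theorem 3, assertion 3.* Let the state be $\mathrm{col}[\xi,\omega]$. At time $2k-1$, the coordinate $\xi$ is unchanged and $\omega$ takes a new arbitrary value. We observe $\omega+\mu_k$ and $\omega+\varepsilon_k$. Here $|\mu_k|\le1$ is nonrandom, and the $\varepsilon_k$ are centered and uncorrelated, with variances at most $K^{1/2}$. At time $2k$, nothing is observed and $\xi$ is increased by $\delta_k\omega$. The class is preserved by stopping.

For the level to be finite, the gain at time $2k-1$ must have rows $(c_k,-c_k)$ and $(h_k,1-h_k)$. Round $k$ then adds to $\hat\xi-\xi$ the term

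$$(\delta_kh_k+c_k)\mu_k+\big(\delta_k(1-h_k)-c_k\big)\varepsilon_k .$$

We choose $\delta_k$ after the rule has fixed this gain.

As long as $|h_k|\ge1/2$, take $\delta_k=\pm1/K$, with the sign chosen so that $|\delta_kh_k+c_k|\ge1/(2K)$. If this happens in all $K$ rounds, the observer's error is at least $1/2$. Using only the second sensor gives an error of at most $K^{-1/4}$.

Otherwise, at the first $k$ with $|h_k|<1/2$, take $\delta_k=\pm1$ so that the coefficient of $\varepsilon_k$ has modulus at least $1/2$. The observer's error at time $2k$ is then at least $K^{1/4}/2$. Using the first sensor in round $k$ and the second in the earlier rounds gives an error of at most $2$.

In both cases the level is at least $K^{1/4}/4$. ∎
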